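\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Exact asymptotic conditions for Adams-type least squares estimators for stochastic differential equations with small L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The drift parameter of an SDE with L\'evy noise of size $\eps$ is estimated from $n$ samples by least squares based on the $\ell$-step Adams method. Kobayashi and Shimizu obtained the asymptotic distribution of this estimator under conditions that force $n\eps\to\infty$, as for the Euler method. For every L\'evy process and every $\ell=o(n)$, we give conditions for consistency and for their limit theorem that are sufficient and, in nondegenerate models, also necessary. For the Adams--Moulton estimator with fixed $\ell$, the condition $n^{\ell+1}\eps\to\infty$ suffices. With the best growing $\ell$ one can reach $\log(1/\eps)\approx(1+1/\alpha)(\log n)^2/\log2$, where $\alpha$ is the activity index of the noise, and this constant is sharp. Centring the interpolation nodes removes this barrier and covers every $\eps=e^{-o(n)}$.
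\end{abstract}

\section{Introduction}

We study the estimation of $\theta_0$ in the $\R^d$-valued equation
\begin{equation}\label{sde}
dX_t=b(X_t,\theta_0)\,dt+\eps\,dL_t,\qquad X_0=x_0 .
\end{equation}
The parameter $\theta_0$ lies in a bounded open convex set $\Theta_0\subset\R^p$ with closure $\Theta$. The noise $L$ is an arbitrary L\'evy process, with Gaussian part $\sigma B$ and L\'evy measure $\nu$. The data are $X_{t_0},\dots,X_{t_n}$, where $t_k=kh$ and $h=1/n$, and $\eps=\eps_n\to0$ as $n\to\infty$. Let $x_t$ solve $\dot x_t=b(x_t,\theta_0)$ with initial value $x_0$, and put
\[
F(t):=\partial_\theta b(x_t,\theta_0)^T\in\R^{p\times d},\qquad
I:=\int_0^1F(t)F(t)^Tdt,\qquad S:=\int_0^1F(t)\,dL_t .
\]
The question is when a least squares estimator (LSE) $\hat\theta$ satisfies
\begin{equation}\label{limit}
\eps^{-1}(\hat\theta-\theta_0)\toP I^{-1}S .
\end{equation}

For Brownian noise, estimation in this scheme was studied by Genon-Catalot \cite{GC} and S{\o}rensen and Uchida \cite{SU}, among others. Gloter and S{\o}rensen \cite{GS} allow polynomially small $\eps$ by expanding the generator. Guy \textit{et al.} \cite{GLV} need no relation between $n$ and $\eps$, but their contrast involves the solution of the limit equation and of its linearization for each $\theta$. For L\'evy noise, Long \textit{et al.} \cite{LSS} proved \eqref{limit} for the Euler-type LSE when $n\eps\to\infty$.

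Kobayashi and Shimizu \cite{KS} replaced the Euler method by the $\ell$-step Adams method. Their estimator evaluates $b$ only at the data, and is explicit when $b$ is linear in $\theta$. Assuming $\int|z|\,\nu(dz)<\infty$, they obtain consistency of the Adams--Moulton type LSE when $2^\ell\eps\to0$ and $\ell4^\ell/n$ is bounded. Their main theorem \cite[Theorem 3.2]{KS} gives \eqref{limit} when
\begin{equation}\label{KScond}
\ell16^\ell/n\to0,\qquad 2^\ell\eps\to0,\qquad \ell4^\ell/(n\eps)\to0 .
\end{equation}
These are the weakest conditions we know of for this estimator. They imply $n\eps\to\infty$, so they show no gain from the higher order.

We determine exactly when \eqref{limit} holds (Theorem \ref{thm:main}). There are three obstructions: the truncation error of the rule, a bias given by the quadratic variation of $L$, and an amplification of the noise near $t=0$ and $t=1$. The last two come from the large alternating weights of the Adams formulae, and they disappear when the nodes are centred.

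Related effects are known in other settings. Buckwar and Winkler \cite{BW} showed that multistep methods benefit from small noise in the simulation of SDEs. Multistep identification of dynamics is analysed by Keller and Du \cite{KD} without noise and by Wanner and Mezi\'c \cite{WM} for ergodic diffusions. Our second obstruction is a form of the classical errors-in-variables bias; see Kuang and Lin \cite{KL} for regressions with measurement noise. The passage from the contrast to the estimator follows \cite{LSS,KS}, and the linearization in $\eps$ is the usual one (see \cite{GLV}). We use no result of these papers.

To define the estimators, let $\ell=\ell_n\ge1$. \emph{Throughout we assume $\ell/n\to0$}, which the conditions of \cite{KS} imply. Put $\Delta_k:=(t_{k-1},t_k]$, and for a function $y$ of time write
\[
y[k]:=y(t_k),\qquad \nabla y[k]:=y[k]-y[k-1],\qquad \bar y[k]:=\frac1h\int_{\Delta_k}y(t)\,dt .
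\]
For $k\in\cK$, let $Ay[k]$ be the mean over $\Delta_k$ of the polynomial that interpolates $y$ at the following nodes:
\begin{itemize}
\item Adams--Moulton (AM): $t_{k-\ell},\dots,t_k$, with $\cK=\{\ell,\dots,n\}$;
\item Adams--Bashforth (AB): $t_{k-\ell},\dots,t_{k-1}$, with $\cK=\{\ell,\dots,n\}$;
\item centred, for $\ell=2m-1$: $t_{k-m},\dots,t_{k+m-1}$, with $\cK=\{m,\dots,n-m+1\}$.
\end{itemize}
We call AM and AB the \emph{one-sided} rules. The centred rule is also classical, and is called the extended trapezoidal rule in \cite{BT}. The number of nodes is denoted by $\rho$, so that $\rho=\ell$ for AB and $\rho=\ell+1$ otherwise. The LSE $\hat\theta$ is any measurable minimizer over $\Theta$ of
\[
\Psi(\theta):=h\sum_{k\in\cK}\left|h^{-1}\nabla X[k]-Ab(X,\theta)[k]\right|^2 .
\]
For the one-sided rules these are the estimators of \cite{KS}.

Every rule can be written as $A=1-\Lambda$, where
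\[
\Lambda y[k]=\sum_jc_j\nabla y[k-j]
\]
and $j$ runs over $0\le j<\ell$ (one-sided) or $|j|<m$ (centred). The noise amplification is measured by
\[
W=W_\ell:=\sum_jc_j^2 .
\]
Let $T_r:=\int_0^1\prod_{i=1}^{r-1}(1-u/i)\,du$ and $G_r:=T_r-T_{r+1}>0$ for $r\ge1$. The backward difference form of the one-sided rules \cite[Section III.1]{HNW} reads
\begin{equation}\label{gr}
\Lambda=\sum_{r=1}^\ell g_r\nabla^r,\qquad g_r=G_r\ \ (r<\ell),\qquad
g_\ell=\begin{cases}G_\ell&\text{(AM)},\\T_\ell&\text{(AB)}.\end{cases}
\end{equation}
In particular $g_r>0$ and $\sum_rg_r\le1$. By Lemma \ref{lem:coef}, $W\le4^{\ell}$ and, as $\ell\to\infty$,
\begin{equation}\label{Wasym}
W\sim\frac{4^\ell}{\sqrt\pi\,\ell^{5/2}(\log\ell)^4}\ \ \text{(AM)},\qquad
W\sim\frac{4^{\ell-1}}{\sqrt{\pi\ell}\,(\log\ell)^2}\ \ \text{(AB)} .
\end{equation}
For the centred rule, $W\le4$ by Lemma \ref{lem:centred}.

\begin{notation}
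Limits are taken as $n\to\infty$, and all statements also hold along subsequences. The constants $c,C>0$ do not depend on $n$. We also use the following notation.
\begin{itemize}
\item $\langle y,y'\rangle:=h\sum_{k\in\cK}y[k]\cdot y'[k]$ and $\|y\|^2:=\langle y,y\rangle$.
\item $b_0:=b(\cdot,\theta_0)$, $J(t):=\partial_xb_0(x_t)$ and $H(t):=F(t)J(t)$.
\item The truncation error is $e^0:=h^{-1}\nabla x-A\dot x$, and
\[
D:=h\sum_{k\in\cK}AF[k]\,e^0[k]\in\R^p .
\]
\item $\kappa:=\eps^2W/n$, and $Q$ is the random vector with entries
\[
Q_i:=\sum_{j,j'=1}^d\int_0^1(\partial_{x_j}\partial_{\theta_i}b\cdot\partial_{x_{j'}}b)(x_t,\theta_0)\,d[L^j,L^{j'}]_t .
\]
\item For a scalar $M$, or a matrix $M$ with $d$ columns,
\[
\psi(M):=\|M\sigma\|_F^2+\int(1\wedge|Mz|^2)\,\nu(dz),
\]
where $\|\cdot\|_F$ is the Frobenius norm. For a one-sided rule and $s>0$,
\[
\mu(s):=\frac1n\sum_{j=0}^\ell\psi\left(\frac{s\,g_\ell}{n}\binom\ell j\right).
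\]
\end{itemize}
\end{notation}

\begin{assumption}
The following four conditions are in force throughout.
\begin{enumerate}[label=(B\arabic*)]
\item $b_0$ is Lipschitz continuous.
\item For all $\alpha$ and all $|\beta|\le2$, the derivatives $\partial_x^\alpha\partial_\theta^\beta b$ are continuous on $\R^d\times\Theta$. On each compact subset they satisfy $|\partial_x^\alpha\partial_\theta^\beta b|\le C^{|\alpha|+1}\alpha!$ for some $C$.
\item $\int_0^1|b(x_t,\theta)-b_0(x_t)|^2dt>0$ for $\theta\ne\theta_0$.
\item $I$ is positive definite.
\end{enumerate}
The next two conditions are used only for necessity, and only where stated.
\begin{enumerate}[label=(N\arabic*)]
\item $P(Q\ne0)>0$.
\item There are $t\in\{0,1\}$ and $c>0$ such that $\psi(uM)\ge c\psi(u)$ for all scalars $u\ge1$ and all matrices $M$ with $|M-H(t)|\le c$.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (B2) is analyticity in $x$. In \cite{KS} all $x$-derivatives of $b$ have a common local bound, which is stronger. The proof there uses the same property of $\partial_\theta b$ and $\partial_\theta^2b$, and it uses (B4), although these are not among the listed assumptions.

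Since $\psi(\lambda u)\le\lambda^2\psi(u)$ for $\lambda\ge1$, (N2) holds if, for $t=0$ or $t=1$, either $H(t)\sigma\ne0$ or $H(t)$ is injective. Necessity requires some nondegeneracy, because the weights play no role when $b(x,\theta)=\theta$.
\end{remark}

\section{Convergence}

Let $\cF:=\{\partial_\theta^\beta b(\cdot,\theta):|\beta|\le2,\ \theta\in\Theta\}$. Let $Y$ solve $\dot Y=JY$ with $Y(0)$ the identity matrix, and put
\[
Z_t:=Y(t)\int_0^tY(s)^{-1}dL_s,\qquad L^*:=\sup_{t\le1}|L_t|,\qquad v:=1+\sqrt{hW}.
\]
Thus $dZ=JZ\,dt+dL$ and $\eps v=\eps+\sqrt\kappa$.

\subsection{Inequalities for the deterministic part}

\begin{lemma}\label{lem:det}
There is $K\ge1$ with the following properties. Let $y$ be any of the functions $f(x_\cdot)$ with $f\in\cF$, $F$, $\dot Y$ or $\int_0^\cdot Y^{-1}dt$.
\begin{enumerate}[label={\rm(\roman*)}]
\item For $0\le r\le k\le2n$, both $|\nabla^ry[k]|$ and $|\nabla^r\bar y[k]|$ are at most $Kr!(Kh)^r$. For large $n$ and $1\le r\le\ell$, this bound is at most $K^2h$.
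\item For $k\in\cK$, we have $|Ay[k]-\bar y[k]|\le\tau:=K\rho!(Kh)^\rho$. In particular $\|e^0\|\le\tau$ and $D=O(\tau)$.
\item $C^\ell\tau=O(h)$ for every constant $C\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (B1), $x_t$ is defined for all real $t$. By (B2), the elements of $\cF$ extend holomorphically, with a common bound, to a common complex neighbourhood of $\{x_t:-1\le t\le2\}$. Solutions of analytic differential equations are analytic, so $x$, $Y$ and $Y^{-1}$ extend holomorphically to a neighbourhood of $[-1,2]$. Cauchy's estimates give $|y^{(r)}|\le K^{r+1}r!$ on $[-1,2]$. The function $t\mapsto h^{-1}\int_{t-h}^ty$ obeys the same bounds on $[0,2]$. Together with $r!\le r^{r-1}$, this proves (i).

On $\Delta_k$ the product of the distances to the nodes is at most $\rho!h^\rho$. Hence the interpolation error is at most $h^\rho\sup|y^{(\rho)}|$, which gives (ii). Finally, $C^\ell\tau\le CK^2h\,(CK\rho h)^{\rho-1}$ and $\rho h\to0$.
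\end{proof}

\subsection{Convergence of the stochastic terms}

The stochastic assertions needed later are those of Proposition \ref{prop:unif}, Lemma \ref{lem:boundary} and Proposition \ref{prop:score}. They are all of the form $O_P(\cdot)$ or $o_P(\cdot)$, which permits two reductions.

First, with probability arbitrarily close to one, $L$ coincides on $[0,1]$ with the process obtained by deleting its jumps above a large fixed size. Second, Gronwall's inequality gives $\sup_{t\le1}|X_t-x_t|\le C\eps L^*$. We may therefore multiply $b$ by a smooth cutoff in $x$ that equals one near $\{x_t:-1\le t\le2\}$. So, \emph{in this subsection only, $L$ has bounded jumps and $b$ has compact support}. Then $L^*$ has all moments, and for some vector $a$,
\[
dL_t=a\,dt+\sigma\,dB_t+\int z\,\tilde N(dt,dz),
\]
where $\tilde N$ is the compensated jump measure.

Consider adapted real processes $U_t=\int_0^t\alpha_s\,ds+M_t$, where $M$ is a square integrable martingale with $M_0=0$ and predictable quadratic variation $\int_0^tm_s\,ds$. Put $|U|_*^2:=\sup_{s\le1}E[\alpha_s^2+m_s]$. For deterministic $\varphi$,
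\begin{equation}\label{iso}
E\left(\int_0^1\varphi\,dU\right)^2\le4|U|_*^2\int_0^1\varphi^2dt .
\end{equation}
For $f\in C_b^3(\R^d)$ define
\[
U^f_t:=\eps^{-1}\bigl(f(X_t)-f(x_t)\bigr),\qquad V_t^f:=\partial_xf(x_t)Z_t .
\]
Vector-valued functions are treated componentwise.

\begin{lemma}\label{lem:lin}
We have $|V^f|_*\le C\|f\|_{C^3}$ and $|U^f-V^f|_*\le C\eps\|f\|_{C^3}$.
\end{lemma}

\begin{proof}
Let $\|f\|_{C^3}\le1$ and $Z^\eps:=(X-x)/\eps$. Gronwall's inequality and Taylor's formula give $|Z^\eps|+|Z|\le CL^*$ and $|Z^\eps-Z|\le C\eps(L^*)^2$. For $g:=(\partial_xf)b_0\in C_b^2$ it follows that $|U^g-V^g|\le C\eps(L^*)^2$. By It\^o's formula,
\begin{align*}
dU^f&=\bigl(U^g+\partial_xf(X)a+O(\eps)\bigr)dt+\partial_xf(X)\sigma\,dB
+\int\frac{f(X_-+\eps z)-f(X_-)}\eps\,\tilde N(dt,dz),\\
dV^f&=\bigl(V^g+\partial_xf(x)a\bigr)dt+\partial_xf(x)\sigma\,dB+\int\partial_xf(x)z\,\tilde N(dt,dz).
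\end{align*}
The second line gives the first bound. The three pairs of coefficients differ by at most $C\eps(1+L^*)^2$, $C\eps L^*$ and $C\eps(L^*|z|+|z|^2)$, respectively. This gives the second bound.
\end{proof}

The next two lemmas rest on the representation
\[
\Lambda U[k]=\int_0^1\varphi_k\,dU,\qquad \varphi_k:=\sum_jc_j\mathbf 1_{\Delta_{k-j}},\qquad\int_0^1\varphi_k^2\,dt=hW .
\]

\begin{lemma}\label{lem:mom}
If $|U|_*\le1$, then
\begin{enumerate}[label={\rm(\roman*)}]
\item $E\|U\|^2\le4$, $E\|\bar U-U\|^2\le4h$, $E\|\Lambda U\|^2\le4hW$ and $E\|AU\|^2\le4v^2$;
\item $E\left|\sum_{k\in\cK}AU[k]\,\nabla L[k]\right|\le Cv$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{iso}, since $U[k]-\bar U[k]=\int_{\Delta_k}h^{-1}(t-t_{k-1})\,dU_t$.

In (ii), $AU[k]$ may anticipate $\nabla L[k]$. We split it into
\[
p_k:=U[k-1]-\sum_{j\ge1}c_j\nabla U[k-j]\quad\text{and}\quad
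p_k':=\nabla U[k]-\sum_{j\le0}c_j\nabla U[k-j].
\]
The variable $p_k$ is known at time $t_{k-1}$, and $Ep_k^2\le4v^2$. By orthogonality of martingale increments, $E|\sum_kp_k\nabla L[k]|^2\le Cv^2$. For all three rules $\sum_{j\le0}c_j^2\le4$, by Lemmas \ref{lem:coef} and \ref{lem:centred}. Hence $E(p_k')^2\le Ch$, and the Cauchy--Schwarz inequality gives $\sum_kE|p_k'\nabla L[k]|\le C$.
\end{proof}

\begin{lemma}\label{lem:qv}
For $f,g\in C_b^3(\R^d)$, we have $(hW)^{-1}\langle\Lambda U^f,\Lambda U^g\rangle\toP[V^f,V^g]_1$.
\end{lemma}

\begin{proof}
By polarization we may take $f=g$. By Lemmas \ref{lem:lin} and \ref{lem:mom} we may replace $U^f$ by $V^f=\int\alpha\,dt+M$. The support of $\varphi_k$ has length at most $\ell h$, so $E(\int\varphi_k\alpha\,dt)^2\le C\ell h\cdot hW$. Thus we may also drop the drift.

Let $\Pi(s,t):=W^{-1}\sum_{k\in\cK}\varphi_k(s)\varphi_k(t)$. By It\^o's formula,
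\[
(hW)^{-1}\|\Lambda M\|^2=\int_0^1\Pi(t,t)\,d[M]_t+2\int_0^1\int_0^{t-}\Pi(s,t)\,dM_s\,dM_t .
\]
Here $|\Pi|\le1$, $\Pi(s,t)=0$ for $|s-t|>\ell h$, and $\Pi(t,t)=1$ for $\ell h<t\le1-\ell h$. The predictable quadratic variation of $M$ has a bounded deterministic density. Therefore the first term differs from $[M]_1$ by $O(\ell h)$ in $L^1(P)$, and the second has second moment $O(\ell h)$.
\end{proof}

By \eqref{sde}, the residual at the true parameter is
\begin{equation}\label{resid}
e:=h^{-1}\nabla X-Ab_0(X)=e^0+\eps\xi,\qquad
\xi:=h^{-1}\nabla L+\bigl(\overline{U^{b_0}}-U^{b_0}\bigr)+\Lambda U^{b_0}.
\end{equation}

\begin{proposition}\label{prop:unif}
For all three rules,
\[
\sup_{f\in\cF}\bigl\|Af(X)-\overline{f(x)}\bigr\|=O_P(h+\eps v),\qquad
\sup_{f\in\cF}|\langle Af(X),e\rangle|=O_P(h+\eps v+\eps^2v^2).
\]
\end{proposition}

\begin{proof}
The family $\cF$ is bounded in $C^{d+4}$ and has a common compact support. Hence $f=\int\hat f(\zeta)\chi_\zeta\,d\zeta$, where $\chi_\zeta(x):=\exp(i\zeta\cdot x)$ and $\sup_{f\in\cF}|\hat f(\zeta)|\le C(1+|\zeta|)^{-d-4}$. The map $f\mapsto U^f$ is linear for each path, and $\|\chi_\zeta\|_{C^3}\le C(1+|\zeta|)^3$. Lemmas \ref{lem:lin} and \ref{lem:mom}, applied to real and imaginary parts, give
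\[
E\sup_{f\in\cF}\|AU^f\|\le C\int(1+|\zeta|)^{-d-4}E\|AU^{\chi_\zeta}\|\,d\zeta\le Cv .
\]
In the same way, $E\sup_{f\in\cF}|\sum_kAU^f[k]\cdot\nabla L[k]|\le Cv$. Since $Af(X)=\overline{f(x)}+O(\tau)+\eps AU^f$, the first claim follows.

Summation by parts gives $|\sum_k\overline{f(x)}[k]\cdot\nabla L[k]|\le CL^*$, and $\tau\sum_k|\nabla L[k]|=O_P(\sqrt h)$. Thus $\langle Af(X),h^{-1}\nabla L\rangle=O_P(1+\eps v)$ uniformly in $f$. The other terms of $e$ in \eqref{resid} have norm $O_P(h+\eps v)$, while $\sup_f\|Af(X)\|=O_P(1+\eps v)$. This proves the second claim.
\end{proof}

In sums that are linear in the noise, the large weights cancel except near the two ends of $[0,1]$. The next lemma identifies what remains. For a one-sided rule put
\[
q_j:=\sum_{r=2}^\ell g_r\binom{r-2}j\qquad(0\le j\le\ell-2).
\]

\begin{lemma}\label{lem:boundary}
For a one-sided rule and large $n$, there is a deterministic function $\phi=\phi_n:[0,1]\to\R^{p\times d}$, not depending on $L$, such that
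\begin{equation}\label{defR}
h\sum_{k\in\cK}\bar F[k]\,\Lambda(JZ)[k]=R+O_P(h),\qquad R:=\int_0^1\phi\,dL .
\end{equation}
Uniformly in $t$ and in $0\le j\le\ell-2$,
\begin{equation}\label{phi}
\phi(t)=\begin{cases}
(-1)^jhq_j\,\bigl(H(1)+O(\ell h)\bigr),&t\in\Delta_{n-j},\\
(-1)^{j+1}hq_j\,\bigl(H(0)+O(\ell h)\bigr),&t\in\Delta_{\ell-1-j},
\end{cases}
\end{equation}
and $\phi=0$ elsewhere. Moreover $\int_0^1\phi\,dt=O(h^2)$ and $R=O_P(\sqrt{h^3W})$.
\end{lemma}

\begin{proof}
Write $y:=JZ=\dot YM$, where $M_t:=\int_0^tY^{-1}dL$. For $1\le r\le\ell$, summation by parts $r$ times gives
\begin{gather*}
\sum_{k=\ell}^n\bar F[k]\nabla^ry[k]=(-1)^r\sum_{k=\ell}^n\nabla^r\bar F[k+r]\,y[k]+\mathcal B_r(n)-\mathcal B_r(\ell-1),\\
\mathcal B_r(N):=\sum_{i=0}^{r-1}(-1)^i\,\nabla^i\bar F[N+1+i]\;\nabla^{r-1-i}y[N].
\end{gather*}
By Lemma \ref{lem:det}(i), the first sum on the right is bounded by $CL^*$. The discrete Leibniz rule
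\[
\nabla^m(\dot YM)[N]=\sum_{s=0}^m\binom ms\nabla^{m-s}\dot Y[N-s]\,\nabla^sM[N]
\]
yields $\mathcal B_r(N)=\sum_{s=0}^{r-1}\Gamma_{r,s}(N)\nabla^sM[N]$, where
\[
\Gamma_{r,s}(N):=\sum_{i=0}^{r-1-s}(-1)^i\binom{r-1-i}s\nabla^i\bar F[N+1+i]\;\nabla^{r-1-s-i}\dot Y[N-s].
\]
We have $i!\le\ell^i$ and $\binom{r-1-i}s(r-1-s-i)!\le\ell^{r-1-s-i}$. So Lemma \ref{lem:det}(i) gives
\begin{equation}\label{Gamma}
|\Gamma_{r,s}(N)|\le K^2(r-s)(K\ell h)^{r-1-s},\qquad\text{whence}\quad\sum_{s<r-1}|\Gamma_{r,s}(N)|=O(\ell h).
\end{equation}
In particular, the terms with $s=0$ are bounded by $CL^*$. Since $\sum_rg_r\le1$, \eqref{defR} holds with
\begin{equation}\label{Rexplicit}
R:=h\sum_{r=2}^\ell g_r\sum_{s=1}^{r-1}\Bigl(\Gamma_{r,s}(n)\nabla^sM[n]-\Gamma_{r,s}(\ell-1)\nabla^sM[\ell-1]\Bigr).
\end{equation}

For $s\ge1$,
\[
\nabla^sM[N]=\sum_{j=0}^{s-1}(-1)^j\binom{s-1}j\int_{\Delta_{N-j}}Y^{-1}dL .
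\]
Substituting this into \eqref{Rexplicit} defines $\phi$. Now $\Gamma_{r,r-1}(N)=\bar F[N+1]\,(JY)[N-r+1]$, and $\binom{s-1}j\le\binom{r-2}j$ for $s\le r-1$. By \eqref{Gamma}, for $t\in\Delta_{N-j}$,
\[
\sum_{s=1}^{r-1}\binom{s-1}j\Gamma_{r,s}(N)Y(t)^{-1}=\binom{r-2}j\bigl(H(t_N)+O(\ell h)\bigr).
\]
All $g_r$ are positive, so summing over $r$ gives \eqref{phi}.

The integral $\int\phi\,dt$ is the expression \eqref{Rexplicit} with $M$ replaced by $\int_0^\cdot Y^{-1}dt$. The differences of this function of orders $1,\dots,\ell$ are at most $K^2h$, so \eqref{Gamma} gives $\int\phi\,dt=O(h^2)$. Finally, $\int|\phi|^2dt\le Ch^3\sum_jq_j^2\le Ch^3W$ by Lemma \ref{lem:coef}, and \eqref{iso} bounds $R$.
\end{proof}

For the centred rule we put $R:=0$. Define the score $S_n\in\R^p$ by
\[
S_n^i:=\langle A\partial_{\theta_i}b(X,\theta_0),e\rangle .
\]

\begin{proposition}\label{prop:score}
For all three rules, with no restriction on $\kappa$,
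\[
S_n=\eps S+D-\kappa Q+\eps R+o_P(\eps+\kappa).
\]
\end{proposition}

\begin{proof}
Note first that $\eps^2v=\eps^2+\sqrt\eps\sqrt{\eps\kappa}=o(\eps+\kappa)$, and that $v\tau=O(h)$ by Lemma \ref{lem:det}(iii). With $f:=\partial_{\theta_i}b(\cdot,\theta_0)$,
\[
S_n^i=D_i+\eps\langle AU^f,e^0\rangle+\eps\langle Af(x),\xi\rangle+\eps^2\langle AU^f,\xi\rangle .
\]
The second term is $O_P(\eps v\tau)=o_P(\eps)$.

In the third term we may replace $Af(x)$ by $\overline{f(x)}$, because $\tau\|\xi\|=O_P(\tau h^{-1/2}+\tau v)=o_P(1)$. The step function $\sum_{k\in\cK}\bar F[k]\mathbf 1_{\Delta_k}$ tends to $F$ in $L^2[0,1]$. Hence \eqref{resid} and Lemmas \ref{lem:lin} and \ref{lem:mom} give
\[
\langle\overline{f(x)},\xi\rangle=S_i+\langle\overline{f(x)},\Lambda(JZ)\rangle+o_P(1)+O_P(\eps v).
\]
The inner product on the right is $R_i+o_P(1)$. For one-sided rules this is Lemma \ref{lem:boundary}, and for the centred rule the inner product is $O_P(\sqrt{hW})=o_P(1)$.

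In the fourth term, the first two parts of $\xi$ contribute $O_P(\eps^2v)$ by Lemma \ref{lem:mom}. By Lemma \ref{lem:qv}, the last part contributes
\[
\eps^2\langle U^f,\Lambda U^{b_0}\rangle-\eps^2\langle\Lambda U^f,\Lambda U^{b_0}\rangle=O_P(\eps^2v)-\kappa\bigl(Q_i+o_P(1)\bigr).\qedhere
\]
\end{proof}

\section{Main result}

From now on $L$ and $b$ are again those of Section 1.

\begin{theorem}[Consistency]\label{thm:cons}
If $\eps^2W_\ell/n\to0$, then $\hat\theta\toP\theta_0$. Under {\rm(N1)} the converse holds as well.
\end{theorem}

\begin{proof}
With $f_\theta:=b(\cdot,\theta)-b_0$, we have
\[
\Psi(\theta)-\Psi(\theta_0)=\|Af_\theta(X)\|^2-2\langle Af_\theta(X),e\rangle .
\]
If $\kappa\to0$, then $\eps v\to0$. By Proposition \ref{prop:unif}, the right side then converges in probability to $\int_0^1|f_\theta(x_t)|^2dt$, uniformly on the compact set $\Theta$. The limit is continuous, and it is positive except at $\theta_0$ by (B3). So $\hat\theta$ is consistent.

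Conversely, let $\hat\theta$ be consistent. With probability tending to one, $\hat\theta\in\Theta_0$, and then $\langle A\partial_{\theta_i}b(X,\hat\theta),e-Af_{\hat\theta}(X)\rangle=0$ for all $i$. With $\theta_u:=\theta_0+u(\hat\theta-\theta_0)$, these equations read
\begin{equation}\label{normal}
S_n=I_n(\hat\theta-\theta_0),
\end{equation}
where
\[
I_n^{ij}:=\int_0^1\Bigl(\langle A\partial_{\theta_i}b(X,\hat\theta),A\partial_{\theta_j}b(X,\theta_u)\rangle-\langle A\partial_{\theta_i}\partial_{\theta_j}b(X,\theta_u),e\rangle\Bigr)du .
\]
By Proposition \ref{prop:unif}, $I_n=O_P(1+\kappa)$. Suppose that $\kappa\ge c$ along a subsequence. Then \eqref{normal} gives $S_n/\kappa\toP0$. But $D=O(h)$ and $\eps R=O_P(h\sqrt\kappa)$, so Proposition \ref{prop:score} gives $S_n/\kappa\toP-Q$. This contradicts (N1).
\end{proof}

\begin{theorem}[Asymptotic distribution]\label{thm:main}
\leavevmode
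\begin{enumerate}[label={\rm(\roman*)}]
\item The Adams--Moulton and Adams--Bashforth type LSEs satisfy
\[
\eps^{-1}(\hat\theta-\theta_0)\toP I^{-1}S
\]
provided that
\begin{equation}\label{three}
\frac D\eps\to0,\qquad\frac{\eps W_\ell}n\to0,\qquad
\frac1n\sum_{j=0}^\ell\psi\left(\frac{g_\ell}n\binom\ell j\right)\to0 .
\end{equation}
Under {\rm(N1)} and {\rm(N2)}, each of these three conditions is also necessary.
\item More generally, let $\eta=\eta_n\in[\eps,1]$. For the same estimators, the relation
\begin{equation}\label{remainder}
\hat\theta-\theta_0=\eps I^{-1}S+o_P(\eta)
\end{equation}
holds if $D=o(\eta)$, $\kappa=o(\eta)$ and $\mu(\eps/\eta)\to0$. Under {\rm(N1)} and {\rm(N2)}, it holds only then.
\item For the centred rule, and for any rule with bounded $\ell$, \eqref{limit} holds if and only if $D=o(\eps)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Lemma \ref{lem:det}, the first condition in \eqref{three} holds if $\rho!(K/n)^\rho=o(\eps)$. The second is made explicit by \eqref{Wasym}. For the third, note that $u^2\|\sigma\|_F^2\le\psi(u)\le\psi(1)(1+u^2)$ and $W_\ell\asymp g_\ell^2\binom{2\ell}\ell$. So it follows from $W_\ell=o(n^3)$ for every $L$, and is equivalent to this when $\sigma\neq0$. When there is a Brownian part, \eqref{three} therefore says
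\[
D=o(\eps),\qquad W_\ell=o\bigl(\min\{n/\eps,\ n^3\}\bigr).
\]
For compound Poisson noise, $\psi$ is bounded and the third condition always holds. The conditions \eqref{KScond} of \cite{KS} give $D=O(1/n)=o(\eps)$ and $W_\ell=o(n)$, so they imply \eqref{three}.
\end{remark}

The proof needs a criterion for $R$ to be negligible. Functionals such as $\psi$ govern the convergence of deterministic integrals against $L$, together with a centring term (see Rajput and Rosi\'nski \cite{RR}). The next proposition shows that the centring term causes no further condition here, even for asymmetric noise.

\begin{proposition}\label{prop:R}
Consider a one-sided rule and a bounded sequence $s=s_n>0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\mu(s)\to0$, then $sR\toP0$.
\item If {\rm(N2)} holds and $sR-z_n\toP0$ for some deterministic vectors $z_n$, then $\mu(s)\to0$.
\end{enumerate}
\end{proposition}

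\begin{proof}
For $\ell=1$ we have $R=0$ and $\mu(s)=O(h)$, so let $\ell\ge2$. Put $\mu_m:=h\sum_j\psi\bigl(shg_\ell\binom mj\bigr)$, so that $\mu_\ell=\mu(s)$. On $[0,\infty)$ the function $\psi$ is nondecreasing and satisfies $\psi(u+u')\le2\psi(u)+2\psi(u')$. Pascal's rule therefore gives
\begin{equation}\label{pascal}
\mu_m\le\mu_{m+1}\le4\mu_m .
\end{equation}
For $\zeta\in\R^p$ with $|\zeta|\le1$, put $w(t):=s\phi(t)^T\zeta$. By the L\'evy--Khintchine formula, $E\exp(i\zeta\cdot sR)=\exp\Xi(\zeta)$, where, for any truncation level $\delta\in(0,1]$,
\[
\Xi(\zeta)=\int_0^1\Bigl(ia_\delta\cdot w-\tfrac12|\sigma^Tw|^2+\int\bigl(e^{iw\cdot z}-1-iw\cdot z\mathbf 1_{\{|z|\le\delta\}}\bigr)\nu(dz)\Bigr)dt .
\]
Here $a_\delta=a_1-\int_{\delta<|z|\le1}z\,\nu(dz)$, so that $|a_\delta|\le|a_1|+\psi(1/\delta)$.

(i) Let $y_j:=C_0shg_\ell\binom{\ell+1}j$ and $y^*:=\max_jy_j$. If the constant $C_0$ is large, then \eqref{phi} and Lemma \ref{lem:coef} give $|w|\le y_{j+3}$ on $\Delta_{n-j}\cup\Delta_{\ell-1-j}$. By \eqref{pascal},
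\begin{equation}\label{envelope}
h\sum_j\psi(y_j)\le C\mu(s).
\end{equation}
If $y^*\le1$, then $\Xi(\zeta)=O(\ell h)$, since $w$ is bounded and its support has length at most $2\ell h$.

Otherwise take $\delta=1/y^*$. By \eqref{envelope}, $|a_\delta|\le C(1+\mu(s)/h)$. Since $\int w\,dt=O(h^2)$, the drift contributes $o(1)$ to $\Xi$. The Gaussian part and the jumps with $|z|\le\delta$ contribute $O(\mu(s))$ by \eqref{envelope}, because $y_j|z|\le1$ for such $z$.

For $|z|>\delta$, the sequence $\omega_j:=1\wedge(y_j|z|)$ is log-concave and takes its maximum $1$ at some index $j_0$. For $i\ge0$ and either sign, we thus have
\[
\omega_{j_0\pm i}^2\ge\omega_{j_0\pm2i}\ge\omega_{j_0\pm(2i+1)} .
\]
Consequently $\sum_j\omega_j\le4\sum_j\omega_j^2$. Since $|e^{iw\cdot z}-1|\le2(1\wedge|w||z|)$, these jumps also contribute $O(\mu(s))$ by \eqref{envelope}. Hence $\Xi(\zeta)\to0$ for all $|\zeta|\le1$, and so $sR\toP0$.

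(ii) The hypothesis gives $\operatorname{Re}\Xi(\zeta)\to0$ uniformly for $|\zeta|\le1$. For $y\in\R^p$, the average of $1-\cos(\zeta\cdot y)$ over the unit ball is at least $c(1\wedge|y|^2)$. Averaging $-\operatorname{Re}\Xi$ therefore gives $\int_0^1\psi(s\phi(t))\,dt\to0$. By \eqref{phi} and (N2), for large $n$,
\[
h\sum_{j=0}^{\ell-2}\psi(shq_j)\le\ell h\,\psi(1)+C\int_0^1\psi(s\phi(t))\,dt\to0 .
\]
Since $q_j\ge g_\ell\binom{\ell-2}j$, we get $\mu_{\ell-2}\to0$. Then $\mu(s)\to0$ by \eqref{pascal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that $\kappa\to0$. Then $\hat\theta$ is consistent, and $I_n\toP I$ by Proposition \ref{prop:unif}. From \eqref{normal} and Proposition \ref{prop:score},
\begin{equation}\label{master}
\bigl(I+o_P(1)\bigr)(\hat\theta-\theta_0)=\eps S+D-\kappa Q+\eps R+o_P(\eps+\kappa).
\end{equation}
If $W$ is bounded, then $\kappa=o(\eps)$ and $R=o_P(1)$, so \eqref{master} proves (iii). Part (i) is the case $\eta=\eps$ of (ii). The sufficiency in (ii) follows from \eqref{master} and Proposition \ref{prop:R}(i) with $s=\eps/\eta$.

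For necessity, assume \eqref{remainder}, (N1) and (N2). Then $\hat\theta$ is consistent, so $\kappa\to0$ by Theorem \ref{thm:cons}. Now \eqref{master} gives
\begin{equation}\label{balance}
D-\kappa Q+\eps R=o_P(\eta+\kappa).
\end{equation}
We show that the three terms on the left cannot cancel.

Suppose that $\kappa\ge c\eta$ along a subsequence. Then $s:=\eps/\kappa$ is bounded, and $1/\eps\le ChW\le C4^\ell$. By Lemma \ref{lem:det}(iii), $D=o(\eps)$, and hence $D=o(\kappa)$. Thus \eqref{balance} gives $sR\toP Q$.

For fixed $\delta>0$ and large $n$, $R$ is independent of the increments of $L$ in $[\delta,1-\delta]$. The limit $Q$ is therefore independent of these increments for every $\delta$. Up to null sets they generate the $\sigma$-field of $(L_t)_{t\le1}$, so $Q$ is almost surely constant. Proposition \ref{prop:R}(ii) now gives $\mu(s)\to0$, and Proposition \ref{prop:R}(i) gives $Q=0$. This contradicts (N1).

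Hence $\kappa=o(\eta)$, and \eqref{balance} becomes $(\eps/\eta)R+D/\eta\toP0$. By Proposition \ref{prop:R}(ii), $\mu(\eps/\eta)\to0$. By Proposition \ref{prop:R}(i), $(\eps/\eta)R\toP0$, and so $D=o(\eta)$.
\end{proof}

We now describe which noise levels can be reached. Say that $L$ has \emph{index} $\alpha\in(0,2]$ if $\log\psi(u)/\log u\to\alpha$ as $u\to\infty$. The index is $2$ if $\sigma\ne0$, and an $\alpha$-stable process has index $\alpha$. Put
\[
\gamma:=\limsup_{n\to\infty}\frac{\log(1/\eps)}{(\log n)^2},\qquad\gamma_\alpha:=\frac{1+1/\alpha}{\log2}.
\]

\begin{corollary}[Choice of the order]\label{cor:order}
\leavevmode
\begin{enumerate}[label={\rm(\roman*)}]
\item For fixed $\ell$, \eqref{limit} holds if $n^\rho\eps\to\infty$. This condition is necessary whenever $\int_0^1F(t)x_t^{(\rho+1)}dt\ne0$.
\item Let $L$ have index $\alpha$, and let $(1+\delta)\gamma<\gamma_\alpha$ for some $\delta>0$. Then both one-sided rules satisfy \eqref{limit} with $\ell=\lceil(1+\delta)\log(1/\eps)/\log n\rceil$.
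\item Let $L$ be arbitrary and $\log(1/\eps)=o(n)$. Then the centred rule satisfies \eqref{limit} for every odd $\ell=o(n)$ with $\log(1/\eps)=O(\ell)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The interpolation error formula gives
\begin{equation}\label{Dfixed}
n^\rho D\to C_\ell\int_0^1F(t)x_t^{(\rho+1)}dt,\qquad C_\ell:=\frac1{\rho!}\int_0^1\prod_i(u-i)\,du,
\end{equation}
where the product is over those $i$ for which $t_{k-1+i}$ is a node. The product has no zero in $(0,1)$, so $C_\ell\ne0$. Now apply Theorem \ref{thm:main}(iii).

(ii) Here $\ell=O(\log n)$, so $\tau\le Kn^{-(1-o(1))\ell}=o(\eps)$. Also $W\le4^\ell\le4\eps^{-o(1)}$, so $\eps W/n\to0$. Finally, $2^\ell\le2n^{1+\beta}$ for large $n$ and some $\beta\in(0,1/\alpha)$. Hence
\[
\mu(1)\le(\ell+1)h\,\psi(2n^\beta)=n^{\alpha\beta-1+o(1)}\to0 .
\]

(iii) We have $1/\eps\le C^\ell$, so $D=o(\eps)$ by Lemma \ref{lem:det}(iii).
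\end{proof}

On the border of the region \eqref{three}, the rate $\eps$ can persist with a different limit.

\begin{corollary}[Critical regime]
For a one-sided rule, suppose that $D/\eps\to\delta\in\R^p$, $\eps W_\ell/n\to\lambda<\infty$ and $W_\ell/n^3\to w^2<\infty$. Then $\eps^{-1}(\hat\theta-\theta_0)$ converges in distribution to
\[
I^{-1}\Bigl(S+\delta-\lambda Q+\frac w2\bigl(H(0)\sigma N_0+H(1)\sigma N_1\bigr)\Bigr),
\]
where $N_0,N_1$ are independent standard normal vectors, independent of $L$.
\end{corollary}

\begin{proof}
Since $\kappa\to0$, \eqref{master} applies. The function $\psi$ of the process $L-\sigma B$ is $o(u^2)$ as $u\to\infty$, by dominated convergence. As $W=O(n^3)$, the corresponding $\mu(1)$ tends to zero. Proposition \ref{prop:R}(i), applied to $L-\sigma B$, gives $R=\int\phi\sigma\,dB+o_P(1)$.

This integral is centred Gaussian. By \eqref{phi} and Lemma \ref{lem:coef}, its covariance tends to $\frac{w^2}4\sum_{t=0,1}H(t)\sigma\sigma^TH(t)^T$. It is independent of the increments of $L$ in $[\ell h,1-\ell h]$. Restricting the integrals that define $S$ and $Q$ to this interval changes them by $o_P(1)$, and the claim follows.
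\end{proof}

\section{The Ornstein--Uhlenbeck example}

Let $d=p=1$ and
\begin{equation}\label{OU}
dX_t=-\theta_0X_t\,dt+\eps\,dL_t,\qquad\theta_0x_0\ne0,
\end{equation}
with $L$ not deterministic. Conditions (B1)--(B4) hold. So do (N1) and (N2), since $Q=\theta_0[L]_1$ and $H(t)=\theta_0x_t$. This model shows that the constant $\gamma_\alpha$ in Corollary \ref{cor:order} cannot be increased, even if one asks only for the rate $\eps$.

\begin{theorem}
In \eqref{OU}, let $L$ have index $\alpha$ and let $\gamma>\gamma_\alpha$. For either one-sided rule and every choice of $\ell=o(n)$, the sequence $\eps^{-1}(\hat\theta-\theta_0)$ is not bounded in probability.
\end{theorem}

\begin{proof}
Put $z:=1-e^{\theta_0h}\sim-\theta_0h$. Then $\nabla x[k]=z\,x[k]$, and the binomial series gives
\[
\bar x[k]=x[k]\int_0^1(1-z)^udu=\Bigl(1-\sum_{r\ge1}G_rz^r\Bigr)x[k].
\]
By \eqref{gr}, the ratio $(\bar x[k]-Ax[k])/x[k]$ equals $-\sum_{r>\ell}G_rz^r$ for AM, and $\sum_{r>\ell}G_r(z^\ell-z^r)$ for AB. The sequence $G_r$ is decreasing, and $\sum_{r>\ell}G_r=T_{\ell+1}$. Therefore
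\begin{equation}\label{DOU}
D\sim-\theta_0I\,G_{\ell+1}z^{\ell+1}\ \ \text{(AM)},\qquad D\sim\theta_0I\,T_{\ell+1}z^\ell\ \ \text{(AB)}.
\end{equation}

Suppose that $\hat\theta-\theta_0=O_P(\eps)$. Pass to a subsequence along which $\log(1/\eps)/(\log n)^2\to\gamma$. Then \eqref{remainder} holds with $\eta=\eps\log n$. By Theorem \ref{thm:main}(ii),
\[
D=o(\eps\log n),\qquad\mu(1/\log n)\to0 .
\]
The largest binomial coefficient $\binom\ell j$ is at least $2^\ell/(\ell+1)$, and $g_\ell\ge c\ell^{-2}$ by Lemma \ref{lem:coef}. So the second relation gives $\psi\bigl(c\,2^\ell/(\ell^3n\log n)\bigr)\le n$ for large $n$. Hence $2^\ell\ell^{-3}\le n^{1+1/\alpha+o(1)}$, and therefore $\ell\le(\gamma_\alpha+o(1))\log n$. By \eqref{DOU},
\[
\log(1/|D|)\le(\gamma_\alpha+o(1))(\log n)^2 .
\]
This contradicts $D=o(\eps\log n)$.
\end{proof}

For Brownian noise, the threshold for the one-sided estimators is thus $\log(1/\eps)\approx\frac{3}{2\log2}(\log n)^2$. The centred estimator satisfies \eqref{limit}, with a suitable order, whenever $\log(1/\eps)=o(n)$.

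Formula \eqref{Dfixed} can be compared with the simulation in \cite[Table 4.1]{KS}, where $\theta_0=x_0=1$. For $n=10$, the leading term of the bias $I^{-1}D$ is $-h/2=-0.05$ for the Euler method and $-h^2/12\approx-0.00083$ for AM with $\ell=1$. The biases reported there for $\eps=0.01$ are $-0.048$ and $-0.00075$.

\appendix
\section{Appendix}

\begin{lemma}\label{lem:coef}
The sequence $G_r$ is decreasing, $G_r\sim1/(r(\log r)^2)$ and $T_r\sim1/\log r$. For the one-sided rules the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\frac12\le c_0\le1$ and $\sum_jq_j^2\le W\le4^{\ell-1}$.
\item $g_\ell\binom{\ell-2}j\le q_j\le Cg_\ell\binom{\ell+1}{j+3}$ for $0\le j\le\ell-2$.
\item $W\asymp g_\ell^2\binom{2\ell}\ell$. As $\ell\to\infty$, \eqref{Wasym} holds and $\sum_jq_j^2\sim W/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertions are classical, and we recall the argument. We have $G_r=r^{-1}\int_0^1u\prod_{i<r}(1-u/i)\,du$, which decreases in $r$. Uniformly in $u\in[0,1)$,
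\[
\prod_{i=1}^{r-1}\Bigl(1-\frac ui\Bigr)=\frac{\Gamma(r-u)}{\Gamma(r)\Gamma(1-u)}=\frac{r^{-u}}{\Gamma(1-u)}\bigl(1+O(1/r)\bigr).
\]
The substitution $u=y/\log r$ gives both asymptotic formulae. They imply $G_r/G_\ell\le C(\ell/r)^2$ for $r\le\ell$. Since $\ell/(\ell-i)\le1+i$ and $g_\ell\ge G_\ell$,
\begin{equation}\label{gratio}
g_{\ell-i}\le Cg_\ell\binom{i+2}2\qquad(0\le i<\ell).
\end{equation}

By \eqref{gr}, $c_j=(-1)^j\sum_rg_r\binom{r-1}j$. This gives (i), because $g_1\ge\frac12$ and $\sum_rg_r\le1$. The lower bound in (ii) is the term $r=\ell$ of $q_j$. The upper bound follows from \eqref{gratio} and the identity
\[
\sum_{r=2}^\ell\binom{\ell-r+2}2\binom{r-2}j=\binom{\ell+1}{j+3}.
\]

For (iii), Vandermonde's identity gives
\[
\frac W{g_\ell^2\binom{2\ell-2}{\ell-1}}=\sum_{i,i'=0}^{\ell-1}\frac{g_{\ell-i}\,g_{\ell-i'}}{g_\ell^2}\cdot\frac{\binom{2\ell-2-i-i'}{\ell-1-i}}{\binom{2\ell-2}{\ell-1}} .
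\]
The ratio of binomial coefficients tends to $2^{-i-i'}$. It is at most $2^{-(i+i')/2}$, because $\binom{r+r'}r^2\le\binom{2r}r\binom{2r'}{r'}$ and $\binom{2r+2}{r+1}\ge2\binom{2r}r$. For fixed $i\ge1$, the ratio $g_{\ell-i}/g_\ell$ tends to $1$ for AM and to $0$ for AB. By \eqref{gratio} and dominated convergence, the double sum tends to $4$ for AM and to $1$ for AB. Stirling's formula now gives the claims on $W$. The same argument gives the same two limits for $\sum_jq_j^2\big/\bigl(g_\ell^2\binom{2\ell-4}{\ell-2}\bigr)$, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:centred}
For the centred rule, $c_0=\frac12$ and $|c_j|\le1/(1+|j|)$. In particular $W\le4$.
\end{lemma}

\begin{proof}
Let $\pi_i$ be the Lagrange basis polynomials for the nodes $i=1-m,\dots,m$, and let $w_i:=\int_0^1\pi_i(u)\,du$. Then $Ay[k]=\sum_iw_iy[k-1+i]$, with $\sum_iw_i=1$ and $w_{1-i}=w_i$. Consequently $c_0=\frac12$ and $|c_j|=\bigl|\sum_{i\ge1+|j|}w_i\bigr|$. For $0<u<1$ and $1\le i\le m$,
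\begin{align*}
\pi_1(u)&=\Bigl(1-\frac{1-u}m\Bigr)\prod_{r=1}^{m-1}\Bigl(1-\frac{(1-u)^2}{r^2}\Bigr)\in(0,1),\\
\pi_i(u)&=(-1)^{i-1}\,\frac{1-u}{i-u}\,\frac{(m-1)!\,m!}{(m-i)!\,(m+i-1)!}\,\pi_1(u).
\end{align*}
Thus $w_1,\dots,w_m$ alternate in sign, decrease in absolute value, and satisfy $|w_i|\le1/i$. Each tail sum is bounded in absolute value by its first term, which proves the lemma.
\end{proof}

\end{document}
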